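# Causal Active Equalization of Squeezed Fields: Reduction of Scalar All-Pass Channels to a Single Detuned Cavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies causal linear coherent equalization of a scalar passive quantum channel driven by a white Gaussian signal and thermal noise. The cost is the peak of the error power spectrum density. If the channel has a right half-plane zero, no passive filter does better than discarding the channel output. We ask how much an active filter can gain when the signal is squeezed. For dynamic channels with frequency-independent loss, we show that the optimal error depends on the dynamics only through one angle $\vartheta$, computed from a Sylvester equation. It equals the optimal error for a single cavity with detuning angle $\vartheta$ and the same loss. For $\vartheta>0$, a closed form expression gives the improvement over passive filters to within a factor of 2, and to within $4/3$ without loss. For lossless channels with $\vartheta>0$, in the limit of high signal power, the optimal error is of order $1/\sin\vartheta$ for pure squeezed signals and at least $1/\sin^2\vartheta$ for classical signals, while the passive error is unbounded.

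## I. Introduction

A coherent equalizer is a quantum system which processes the output of a channel so as to reproduce its input in the mean-square sense [2]. Ugrinovskii and James [1] compared passive equalizers with active ones, which also process the creation operators of the channel output. For thermal inputs they gave conditions under which a passive, possibly noncausal, filter is optimal. For a squeezed input and a *static* channel they showed that an optimal filter must be active. Causality was left open. It was later addressed in [3], [4], [5], for passive filters and thermal inputs.

Causality changes the comparison. In classical $H_\infty$ equalization, a causal filter cannot improve on the a priori error when the channel is not minimum phase [6], and passive coherent filters meet the same obstacle. A squeezed field, however, has correlated sidebands, and its creation operators pass through a channel whose zeros are the complex conjugates of the original ones. The use of such correlations is familiar from classical widely linear filtering [7], [8]. This raises a question. *How well can a causal active filter equalize a squeezed field when passive filters achieve nothing, and which property of the channel decides this?*

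We answer it for scalar channels whose loss does not depend on frequency. Our first result is exact: whatever its number of modes, such a channel has the same optimal error as one detuned cavity. Our second result locates this error between two closed form bounds, whose improvements over passive filters differ by a factor smaller than 2. Both results use the full physical realizability condition and allow linear filters of any finite order. For frequency-dependent loss we obtain two-sided bounds, provided the channel has no zeros on the extended imaginary axis.

Section II describes the channel, and Section III puts the equalization problem in convex form. The results are proved in Section IV, and Section V concludes.

*Notation.* For a matrix, $^\#$, $^T$ and $^\dagger$ denote the entrywise conjugate, the transpose and the adjoint. For a function, $Z^\#(s)=Z(s^*)^\#$. As in [1], $\breve b=\mathrm{col}(b,b^\#)$, $J=\mathrm{diag}(I,-I)$ and
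$$\Delta(X_-,X_+)=\begin{bmatrix}X_-&X_+\\X_+^\#&X_-^\#\end{bmatrix}.$$
For a $2\times2$ function $Z$, let $\tilde Z=J_0Z^\#J_0$, where $J_0=\begin{bmatrix}0&1\\1&0\end{bmatrix}$. This operation preserves products, adjoints and positivity, and it fixes $\Delta(X_-,X_+)$.

The substitution $\zeta=(s-1)/(s+1)$ identifies the closed right half-plane, including $\infty$, with the closed unit disc, and the frequency axis with the unit circle $\mathbb T$. We write $\mathcal A$ for the functions analytic in the disc and continuous on its closure, and $\mathbb H^2$ for the Hardy space. The usual unitary map between the Hardy spaces of the half-plane and the disc commutes with $^\#$ and with multiplication, so we identify them. Integrals over $\mathbb T$ use normalized arc length.

## II. A passive channel driven by a squeezed field

The channel is that of [1]. Its output is $y_b=G_{11}b+G_{12}w$, where $G(s)$ is stable, rational and unitary on the frequency axis. We write $g=G_{11}$. The scalar signal $b$ and the noise $w$ are uncorrelated zero mean Gaussian white noise fields, and $\breve b$, $\breve w$ have intensities
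$$F_b=\begin{bmatrix}1+\sigma_b^2&\pi_b\\ \pi_b^*&\sigma_b^2\end{bmatrix},\qquad F_w=\begin{bmatrix}1+\sigma_w^2&0\\0&\sigma_w^2\end{bmatrix},\qquad |\pi_b|^2\le\sigma_b^2(1+\sigma_b^2).\tag{1}$$
Following [1], the signal is called *squeezed* if $\pi_b\ne0$. It is *pure* if equality holds in (1). It is *classical* if $|\pi_b|\le\sigma_b^2$, that is, if no quadrature is below the vacuum level. A common phase rotation of all fields makes $\pi_b\ge0$, which we assume. Put $S=1+\sigma_b^2$.

With $\breve g=\mathrm{diag}(g,g^\#)$, the power spectrum density (PSD) of $\breve y_b$ is
$$F_y=\breve g(F_b-F_w)\breve g^\dagger+F_w,\qquad F_y\geq 0,\qquad F_y-\tilde F_y=J.\tag{2}$$

We say that the channel has *uniform loss* if $g$ is not constant and $|g(i\omega)|^2=\eta\in(0,1]$ for all $\omega$. Then $g=\sqrt\eta\,\Theta$, where $\Theta$ is an all-pass function of degree $d\geq1$. It has a minimal realization
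$$\Theta(s)=\Theta(\infty)\big(1-B^\dagger(sI-A)^{-1}B\big),\qquad A+A^\dagger+BB^\dagger=0,\tag{3}$$
with $A$ Hurwitz. Define the symmetric matrix $M$ and the *detuning angle* $\vartheta$ by
$$AM+MA^T+BB^T=0,\qquad \cos\vartheta=\|M\|.\tag{4}$$
Lemma 2 shows that $\vartheta\in[0,\pi/2)$ and that it does not depend on the realization. When $b$ drives (3), the modes satisfy $\langle\mathbf a\mathbf a^T\rangle=\pi_bM$ in the steady state. Thus $\cos\vartheta$ is the largest fraction of $\pi_b$ stored in one mode.

For a single cavity, $\tan\vartheta$ is the ratio of the absolute detuning to the half-linewidth. In particular, the cavity
$$\Theta_\vartheta(s)=\frac{s-e^{i\vartheta}}{s+e^{-i\vartheta}}\tag{5}$$
has detuning angle $\vartheta$. Throughout, we write
$$r=\tan\frac\vartheta2,\qquad c=\cos\vartheta=\frac{1-r^2}{1+r^2}.$$
In the disc, the zero of (5) is $\zeta=ir$.

## III. Causal active equalization of passive channels

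An *admissible filter* is a square, stable, proper rational function $\Xi=\Delta(H,T)$ which satisfies the physical realizability condition of [1],
$$\Xi(s)J\,\Xi(-s^*)^\dagger=J.\tag{6}$$
Its inputs are $y_b$ and a finite vector $z$ of vacuum fields, and its first output is $\hat b$. With $e=\hat b-b$, let
$$V(g)=\inf_\Xi\ \sup_\omega P_{e,e}(i\omega),$$
where $P_{e,e}$ is the Fourier transform of $\langle e(t)e^*(0)\rangle$. Let $V_p(g)$ be the same infimum over passive filters, those with $T=0$.

Call a pair $(X,Y)$ *feasible* if $X=\Delta(H_{11},T_{11})$ with $H_{11},T_{11}\in\mathcal A$, $Y$ is a continuous Hermitian $2\times2$ function on $\mathbb T$, and
$$Y\ge XF_yX^\dagger,\qquad Y-\tilde Y=J.\tag{7}$$
Its *cost* is $\max_{\mathbb T}P$, where
$$P=Y_{11}-2\,\mathrm{Re}\,(SH_{11}g+\pi_bT_{11}g^\#)+S.\tag{8}$$
Condition (7) is the familiar constraint on the noise added by a Gaussian channel [9], written in terms of the output PSD $Y$.

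**Lemma 1.** *$V(g)$ is the infimum of the cost over all feasible pairs.*

*Proof.* An admissible filter gives $\breve{\hat b}=X\breve y_b+K\breve z$ with $K=\Delta(H_{12},T_{12})$. The added noise has PSD $N=K\,\mathrm{diag}(I,0)K^\dagger\geq0$. By (6), $N-\tilde N=KJK^\dagger=J-XJX^\dagger$. Hence the PSD $Y=XF_yX^\dagger+N$ of $\breve{\hat b}$ satisfies (7). The cross PSD of $\hat b$ and $b$ is $(X\breve gF_b)_{11}$, so $P_{e,e}=P$.

Conversely, take a feasible pair. Replace $Y$ by $Y+\varepsilon I$, and then replace $X,Y$ by Fejér means of high order. These converge uniformly and commute with $^\#$. With an arbitrarily small change in cost, we may therefore assume that $X,Y$ are rational and that $N=Y-XF_yX^\dagger>0$ on $\mathbb T$.

A rational matrix which is bounded and positive definite on $\mathbb T$ has a stable rational spectral factor [10]. Write $N=WW^\dagger$, and let $K=[W\ \ J_0W^\#]$. This function has the form $\Delta(\cdot,\cdot)$. By (2) and (7),
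$$KJK^\dagger=N-\tilde N=J-XJX^\dagger .$$

Let $R$ be $[X\ K]$ with its columns ordered in the form $\Delta(\cdot,\cdot)$, and put $R^\flat(s)=JR(-s^*)^\dagger J$. Then $R^\flat$ has the same form and $RR^\flat=I$. Choose a stable scalar all-pass function $\chi=\chi^\#$ which cancels the unstable poles of $R^\flat$; such a cancellation is used for passive filters in [3]. Set
$$U=\begin{bmatrix}R&0\\ \chi(I-R^\flat R)&\chi R^\flat\end{bmatrix}.$$
Since $R^\flat R$ is idempotent, block multiplication gives $UU^\flat=I$. After reordering its rows and columns, $U$ is an admissible filter, and its error PSD is (8). ∎

The next statement shows when equalization is possible at all. Part (i) is the counterpart of the classical result in [6]. Zeros are counted in the closed right half-plane, including $\infty$.

**Proposition 1.** *For every channel, $V(g)\le V_p(g)\le S+1$. Moreover:*

*(i) If $g$ has a zero, then $V_p(g)=S+1$. If also $\pi_b=0$, then $V(g)=S+1$.*

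*(ii) If $\pi_b\neq0$, then $V(g)<S+1$ if and only if $g$ and $g^\#$ have no common zero.*

*Proof.* The passive filter $\hat b=z$ has cost $S+1$. For any feasible pair, $Y=J+\tilde Y\geq J$, so
$$P\ge S+1-2\,\mathrm{Re}\,(SH_{11}g+\pi_bT_{11}g^\#).$$
If the function in parentheses vanishes somewhere in the closed disc, its real part is nonpositive somewhere on $\mathbb T$. This proves (i) and the necessity in (ii).

If there is no common zero, the Bézout identity gives stable rational $H_{11},T_{11}$ with $SH_{11}g+\pi_bT_{11}g^\#=1$. The pair formed by $\varepsilon X$ and $\mathrm{diag}(1,0)+\varepsilon^2X(F_y+\mathrm{diag}(0,1))X^\dagger$ is feasible. Its cost is $S+1-2\varepsilon+O(\varepsilon^2)$. ∎

## IV. The main results

From now on $\pi_b>0$. Except in Corollary 2, the channel has uniform loss, so that $V_p(g)=S+1$. Put
$$\psi=\eta\sigma_b^2+(1-\eta)\sigma_w^2,\qquad F=\begin{bmatrix}1+\psi&\eta\pi_b\\ \eta\pi_b&\psi\end{bmatrix}\geq0,\qquad \ell=\sqrt\eta\begin{bmatrix}S\\ \pi_b\end{bmatrix}.$$
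Let $q=[q_1\ q_2]=[H_{11}\Theta\ \ T_{11}\Theta^\#]$ and $Q=\Delta(q_1,q_2)$. In these variables, (7) and (8) become
$$Y\ge QFQ^\dagger,\qquad Y-\tilde Y=J,\qquad P=Y_{11}-2\,\mathrm{Re}\,q\ell+S.\tag{9}$$
The dynamics of the channel now enter only through the conditions
$$q_1\in\Theta\mathcal A,\qquad q_2\in\Theta^\#\mathcal A.\tag{10}$$
For the cavity (5), these say that $q_1,q_2\in\mathcal A$ and
$$q_1(ir)=q_2(-ir)=0.\tag{11}$$

### A. Reduction to a single cavity

Let $\mathcal K=\mathbb H^2\ominus\Theta\mathbb H^2$, so that $\mathcal K^\#=\mathbb H^2\ominus\Theta^\#\mathbb H^2$.

**Lemma 2.** *The angle $\vartheta$ is the smallest angle between $\mathcal K$ and $\mathcal K^\#$, and $\vartheta<\pi/2$. It vanishes if and only if $\Theta$ and $\Theta^\#$ have a common zero. There is a unit vector $k\in\mathcal K$ with $\langle k,k^\#\rangle=c$.*

*Proof.* The space $\mathcal K$ consists of the strictly proper rational functions with denominator $\det(sI-A)$. By (3) and Parseval's identity, the entries $k_1,\dots,k_d$ of $(sI-A)^{-1}B$ form an orthonormal basis of it. Since $M=\int_0^\infty e^{At}BB^Te^{A^Tt}dt$, we have $\langle k_j,k_l^\#\rangle=M_{jl}$. Hence $\|M\|$ is the cosine of the smallest angle. Also, $M\ne0$ because $BB^T\ne0$.

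The angle vanishes exactly when $\mathcal K\cap\mathcal K^\#\neq\{0\}$, that is, when $\Theta$ and $\Theta^\#$ have a common factor. Finally, the Takagi factorization of the symmetric matrix $M$ gives a unit vector $x$ with $x^TMx=\|M\|$. Take $k=\sum x_jk_j$. ∎

The next lemma provides two maps. One carries solutions of (11) to solutions of (10), and the other carries them back. The second is a weighted version of the Aleksandrov averaging operator [12].

**Lemma 3.** *Suppose $\vartheta>0$. There exist a finite Blaschke product $f=f^\#$ with $f-ir\in\Theta\mathcal A$, and a linear map $\Lambda$ on $C(\mathbb T)$, with the following properties.*

1. *$(\Lambda Z)(\xi)$ is a convex combination of the values of $Z$ on $f^{-1}(\xi)$, with weights that do not depend on $Z$.*
2. *$\Lambda(Z^\#)=(\Lambda Z)^\#$ and $\Lambda\mathcal A\subseteq\mathcal A$.*
3. *$(\Lambda Z)(ir)=0$ for $Z\in\Theta\mathcal A$, and $(\Lambda Z)(-ir)=0$ for $Z\in\Theta^\#\mathcal A$.*

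*Proof.* By Lemma 2, the sum $\mathcal K+\mathcal K^\#$ is direct, and it equals $\mathbb H^2\ominus\Theta\Theta^\#\mathbb H^2$. Consider the operator which multiplies $\mathcal K$ by $-ir$ and $\mathcal K^\#$ by $ir$. It commutes with the backward shift, since both subspaces are invariant. It is a contraction, because for $h_1\in\mathcal K$ and $h_2\in\mathcal K^\#$,
$$\|h_1+h_2\|^2-r^2\|h_1-h_2\|^2=(1+r^2)\big(c\|h_1\|^2+c\|h_2\|^2+2\,\mathrm{Re}\langle h_1,h_2\rangle\big)\ge0 .$$

Sarason's theorem [11] states that, for inner $\Psi$, every contraction on $\mathbb H^2\ominus\Psi\mathbb H^2$ which commutes with the backward shift is the restriction of $L_f^*$. Here $L_f$ is multiplication on $\mathbb H^2$ by some analytic $f$ with $|f|\le1$. For the resulting $f$, the operator $L_{f-ir}^*$ vanishes on $\mathcal K$, so $\Theta$ divides $f-ir$.

Take $k$ from Lemma 2, and put $k_+=k+k^\#$ and $k_-=i(k-k^\#)$. Both are fixed by $^\#$, and
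$$L_f^*k_-=rk_+,\qquad L_f^*k_+=-rk_-,\qquad \|k_-\|^2=2-2c=r^2\|k_+\|^2 .$$
The contraction $L_f^*$ thus preserves the norm of $k_-$. Therefore $k_-=L_fL_f^*k_-=rfk_+$. It follows that $f=k_-/(rk_+)$ is rational and $f^\#=f$. Moreover $\|fk_+\|=\|k_+\|$, which forces $|f|=1$ on $\mathbb T$. So $f$ is a finite Blaschke product. It is not constant, since it takes the value $ir$.

Let $\phi$ be the normalized positive multiple of $k_++rfk_-=(1+r^2f^2)k_+$. Then $\phi^\#=\phi$. Since $L_f^*L_f=I$, we have $L_f^*\phi=0$, that is,
$$\phi\perp f\,\mathbb H^2.\tag{12}$$
Also $2k=k_+-ik_-=(1-irf)k_+$, so
$$k\ \text{ is a constant multiple of }\ \phi/(1+irf).\tag{13}$$

The derivative of $f$ does not vanish on $\mathbb T$. Hence
$$(\Lambda Z)(\xi)=\sum_{f(\zeta)=\xi}\frac{|\phi(\zeta)|^2}{|f'(\zeta)|}\,Z(\zeta)$$
defines a map on $C(\mathbb T)$, and it commutes with $^\#$. A change of variables gives
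$$\int_{\mathbb T}(\Lambda Z)\,h=\int_{\mathbb T}Z\,(h\circ f)\,|\phi|^2,\qquad h\in C(\mathbb T).\tag{14}$$
For $Z\in\mathcal A$ and $h(\xi)=\xi^j$ with $j\geq1$, the right-hand side is $\langle f^jZ\phi,\phi\rangle$, which vanishes by (12). Thus $\Lambda Z\in\mathcal A$. In particular, $\Lambda1$ is real and analytic with mean 1, so $\Lambda1=1$. This proves 1 and 2.

Finally, let $h(\xi)=(1-r^2)/|1+ir\xi|^2$ be the Poisson kernel at $ir$. By (13) and (14), $(\Lambda Z)(ir)$ is a multiple of $\langle Zk,k\rangle$, which vanishes for $Z\in\Theta\mathcal A$. Applying $^\#$ gives the other half of 3. ∎

Denote the optimal error for the cavity (5) by $v(\vartheta,\eta)=V(\sqrt\eta\,\Theta_\vartheta)$.

**Theorem 1.** *Let $g=\sqrt\eta\,\Theta$ be a scalar channel with uniform loss, of any degree $d\geq1$, and let $\vartheta$ be given by (4). Then*
$$V(g)=v(\vartheta,\eta).$$
*The function $v$ is nonincreasing in $\vartheta$, and $v(\vartheta,\eta)<V_p(g)$ if and only if $\vartheta>0$.*

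*Proof.* The last claim follows from Proposition 1. If $\vartheta=0$, Proposition 1 and Lemma 2 show that both values equal $S+1$. Suppose $\vartheta>0$.

Let $(Q,Y)$ satisfy (9) and (11). Since $f=f^\#$ maps $\mathbb T$ onto $\mathbb T$, the pair $(Q\circ f,Y\circ f)$ satisfies (9) with the same cost. The function $q_1\circ f$ is divisible by $f-ir$, and hence by $\Theta$. Likewise, $q_2\circ f$ is divisible by $\Theta^\#$. By Lemma 1, $V(g)\le v(\vartheta,\eta)$.

Conversely, let $(Q,Y)$ satisfy (9) and (10), and apply $\Lambda$ entrywise. By Lemma 3, $\Lambda Q=\Delta(\Lambda q_1,\Lambda q_2)$ satisfies (11), and $\Lambda Y$ satisfies the equality constraint in (9). The map $Q\mapsto QFQ^\dagger$ is convex in the matrix order because $F\geq0$. Hence
$$\Lambda Y\ge\Lambda(QFQ^\dagger)\ge(\Lambda Q)F(\Lambda Q)^\dagger .$$
The new pair has cost $\max\Lambda P\le\max P$. Therefore $v(\vartheta,\eta)\le V(g)$.

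For monotonicity, let $0<r_1<r_2<1$. Choose $a\in(-1,1)$ so that the Blaschke product $\zeta(\zeta^2+a)/(1+a\zeta^2)$ maps $ir_2$ to $ir_1$. Composition with it turns a feasible pair for $r_1$ into a feasible pair for $r_2$ with the same cost. ∎

### B. Closed form bounds on the optimal error

It remains to study the two-point problem (9), (11). For a real symmetric $2\times2$ matrix $Z$, let $Z_c$ be obtained by multiplying its off-diagonal entries by $c$. This operation preserves positive semidefiniteness.

**Lemma 4.** *Let $\vartheta>0$ and $\delta>0$. Let $\Phi\geq0$ be a real $2\times2$ matrix, and put $Z=\ell\ell^T/\delta-\Phi$. Consider functions $q$ which satisfy (11) and*
$$2\,\mathrm{Re}\,q\ell-q\Phi q^\dagger\ge\delta\quad\text{on }\mathbb T.\tag{15}$$

*(i) If such a $q$ exists, then $Z_c\ge0$.*

*(ii) If $\Phi>0$ and $Z_c>0$, then such a $q$ exists and can be chosen rational of degree one.*

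*Proof.* (i) Let $k=\sqrt{1-r^2}/(1+ir\zeta)$ and $\mathcal M=\mathrm{span}(k,k^\#)$. The functions $k,k^\#$ are the normalized reproducing kernels at $ir,-ir$, and $\langle k,k^\#\rangle=c$. The unit vectors
$$e_1=\frac{k^\#-ck}{\sin\vartheta},\qquad e_2=\frac{ck^\#-k}{\sin\vartheta}$$
satisfy $e_1\perp k$, $e_2\perp k^\#$ and $\langle e_1,e_2\rangle=c$.

For $h\in\mathcal M$, condition (11) shows that the projection of $q_jh$ onto $\mathcal M$ has the form $x_je_j$. Put $x=[x_1\ x_2]$ and $h'=\ell_1x_1e_1+\ell_2x_2e_2$. Multiply (15) by $|h|^2$ and integrate. Since $\Phi\geq0$, projection does not increase $\sum\Phi_{jl}\langle q_jh,q_lh\rangle$. Thus
$$x\Phi_cx^\dagger\le2\,\mathrm{Re}\langle h',h\rangle-\delta\|h\|^2\le\frac{\|h'\|^2}{\delta}=\frac{x(\ell\ell^T)_cx^\dagger}{\delta}.$$
By the first inequality, $x=0$ implies $h=0$. So the linear map $h\mapsto x$ is onto $\mathbb C^2$, and $Z_c\ge0$.

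(ii) Let $q(\mu)=\delta[(1-\mu)/\ell_1\ \ \mu/\ell_2]$, so that $q(\mu)\ell=\delta$. Define
$$D(\mu,\mu')=q(\mu)Zq(\mu')^\dagger=\delta-q(\mu)\Phi q(\mu')^\dagger .$$
Then (15) reads $D(\mu,\mu)\geq0$. The coefficient of $\mu\mu'^*$ in $D$ is negative, and $D(0,0)>0$. Hence $D$ is a positive multiple of $1-\lambda(\mu)\lambda(\mu')^*$ for an affine bijection $\lambda$ of $\mathbb C$.

The points $\lambda(0),\lambda(1)$ lie in the open disc, since $Z_{11},Z_{22}>0$. Their pseudohyperbolic distance $\varrho$ satisfies
$$1-\varrho^2=\frac{D(0,0)D(1,1)}{|D(0,1)|^2}=\frac{Z_{11}Z_{22}}{Z_{12}^2}>c^2 .$$
So $\varrho$ is smaller than the distance $2r/(1+r^2)=\sin\vartheta$ between $\pm ir$. Consequently, a Möbius map $\varphi$ of the closed disc into itself sends $ir$ to $\lambda(1)$ and $-ir$ to $\lambda(0)$. The function $q(\lambda^{-1}(\varphi(\zeta)))$ satisfies (11) and (15). ∎

Introduce the constants
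$$p=\frac{\pi_b}{S},\qquad \alpha=(1-\eta)(1+\sigma_w^2),\qquad \beta=\frac{\alpha+\eta S(1-p^2)}{p^2}.$$
Inequality (1) gives $S(1-p^2)\geq1$, and therefore
$$\beta\ge\alpha+\eta\ge1.\tag{16}$$
For $\vartheta>0$, let $\nu_0$ be the larger root of
$$(\nu-\alpha+1)(\nu-\beta)-\nu^2\cos^2\vartheta=0.\tag{17}$$
This quadratic has a positive leading coefficient and is negative at $\nu=\beta$, so $\nu_0>\beta$. Define the increasing function
$$E(\nu)=1+\frac{S\nu}{\eta S+\nu}=S+1-\frac{\eta S^2}{\eta S+\nu}.$$

**Theorem 2.** *For a squeezed input and a scalar channel with uniform loss and $\vartheta>0$,*
$$E(\nu_0)\le V(g)\le E(C\nu_0),\qquad C=\frac{2+2\eta}{1+2\eta}.\tag{18}$$
*In particular, (17) determines both $V(g)-1$ and $V_p(g)-V(g)$ to within the factor $C<2$. For a lossless channel, $C=4/3$.*

*Proof.* By Theorem 1, it suffices to consider the cavity. Parameterize $\delta>0$ as $\delta=\eta S^2/(\eta S+\nu)$, so that $S+1-\delta=E(\nu)$. Let $\Pi=\mathrm{diag}(1,p)$, and let $\mathbf 1$ be the $2\times2$ matrix of ones. Using $\tilde F=F-J$ and $1+\psi=\eta S+\alpha$, we obtain
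$$\ell\ell^T/\delta-\tilde F=\Pi\big(\nu\mathbf 1-\mathrm{diag}(\alpha-1,\beta)\big)\Pi.\tag{19}$$

*Lower bound.* A feasible pair satisfies $Y=J+\tilde Y\ge J+Q\tilde FQ^\dagger$, so $Y_{11}\ge1+q\tilde Fq^\dagger$. If its cost is $S+1-\delta$ with $\delta>0$, then (15) holds with $\Phi=\tilde F$. By Lemma 4(i) and (19), $\nu\ge\beta$ and the left-hand side of (17) is nonnegative. Hence $\nu\ge\nu_0$.

*Upper bound.* Choose $\tau\in(0,1)$ such that
$$m\triangleq\frac{\tau}{1-\tau^2}=\frac{\nu_0}{1+2\eta},$$
and put $\epsilon=\tau/(1+\tau)<1/2$. Then $\nu_0+m=C\nu_0$ and $(1-2\epsilon)m=\epsilon(1-\epsilon)$. Let
$$F_a=\frac1{1-p^2\tau^2}\begin{bmatrix}1&p\tau\\p\tau&p^2\tau^2\end{bmatrix},\qquad\Phi=\tilde F+F_a .$$
Since $F_a-\tilde F_a=J$, we have $\Phi=F+\tilde F_a=\tilde\Phi$ and $2\Phi\ge F_a+\tilde F_a>0$. Therefore
$$Y=\mathrm{diag}(1,0)+Q\Phi Q^\dagger\tag{20}$$
satisfies (9) for every $Q=\Delta(q_1,q_2)$. Its cost is at most $S+1-\delta$ whenever (15) holds. By Lemma 4(ii), it suffices to show that $Z_c>0$ for every $\nu>C\nu_0$.

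Observe that
$$\Pi^{-1}F_a\Pi^{-1}\le\frac1{1-\tau^2}\begin{bmatrix}1&\tau\\ \tau&\tau^2\end{bmatrix}=m\mathbf 1+\mathrm{diag}(1-\epsilon,-\epsilon).$$
Together with (19), $\nu-m>\nu_0$ and $\mathbf 1_c>0$, this gives
$$\Pi^{-1}Z_c\Pi^{-1}>\begin{bmatrix}\nu_0-\alpha+\epsilon&c\nu_0\\c\nu_0&\nu_0-\beta+\epsilon\end{bmatrix}.$$
The last matrix has positive diagonal entries. By (17) and then (16), its determinant is
$$\begin{aligned}\epsilon(\beta-\alpha)+\epsilon^2-(1-2\epsilon)(\nu_0-\beta)&\ge\epsilon\eta+\epsilon^2-(1+2\eta)\epsilon(1-\epsilon)+1-2\epsilon\\&=(1-2\epsilon)\big(1-(1+\eta)\epsilon\big)>0.\end{aligned}$$
Thus $Z_c>0$, and (18) follows on letting $\nu\downarrow C\nu_0$. The remaining claims follow from the two expressions for $E$. ∎

**Remark 1.** The upper bound can be approached by a filter based on measurement. Let $u$ be a squeezed vacuum field with intensity $F_a$. The process $y'=y_b+(\Theta^\#u)^*$ commutes with itself and with its adjoint at all times, so it can be recorded by dual homodyne detection. The displaced vacuum $\hat b=H_{11}y'+T_{11}y'^*+z$ then has PSD (20). Under the assumptions of Theorem 2, fully coherent linear processing therefore reduces the quantity $\sup_\omega P_{e,e}-1$ by at most the factor $C$.

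### C. Bright signals and frequency-dependent loss

The bounds separate pure squeezed signals from classical signals with $\pi_b\neq0$.

**Corollary 1.** *Suppose $\eta=1$ and $\vartheta>0$.*

*(i) For a pure squeezed input,*
$$1+x\le V(g)\le1+\tfrac43x,\qquad x=\frac{2S}{1+\sqrt{1+4\pi_b^2\sin^2\vartheta}},$$
*and $x\to1/\sin\vartheta$ as $\sigma_b^2\to\infty$.*

*(ii) For a classical input,*
$$V(g)\ge1+\frac{S}{1+S\sin^2\vartheta},$$
*and the right-hand side tends to $1+1/\sin^2\vartheta$ as $\sigma_b^2\to\infty$.*

*Proof.* Here $\alpha=0$. In case (i), $\beta=S/(S-1)$. The substitution $x=E(\nu_0)-1$ turns (17) into $(S-1)x^2\sin^2\vartheta+x-S=0$. Its positive root is the stated one, since $\pi_b^2=S(S-1)$.

In case (ii), $p\le(S-1)/S$ gives $\beta>2$. By (17), $\nu_0\sin^2\vartheta=\beta-1+\beta/\nu_0>1$. Hence $V(g)\geq E(1/\sin^2\vartheta)$. ∎

For example, consider two lossless cavities $\Theta_{\pi/4}$ in cascade. Equation (4) gives
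$$M=\frac12\begin{bmatrix}1+i&1\\1&0\end{bmatrix},\qquad \|M\|=\cos\frac{\pi}{12}.$$
The cascade therefore has exactly the same optimal error as the single cavity $\Theta_{\pi/12}$. Let $\sigma_b^2=10$. Then $V_p=12$, every classical input has $V\ge7.33$, and the pure squeezed input has $4.37\le V\le5.09$.

The advantage of active filters persists when the loss depends on frequency.

**Corollary 2.** *Let $g$ have at least one zero in the open right half-plane and none on the imaginary axis or at $\infty$. Let $\vartheta$ be the detuning angle of its all-pass factor. Let $\eta_-$ and $\eta_+$ be the minimum and maximum of $|g|^2$ on $\mathbb T$. Then*
$$v(\vartheta,\eta_+)\le V(g)\le v(\vartheta,\eta_-).$$
*If $\vartheta>0$ and $\sigma_w^2$ is fixed, then $V(g)$ stays bounded as $\sigma_b^2\to\infty$ along pure inputs, while $V_p(g)=2+\sigma_b^2$.*

*Proof.* Let $h$ be stable and rational with $|h|\le1$. By (2), the output PSD of the channel $hg$ exceeds $\breve hF_y\breve h^\dagger$ by $F_w-\breve hF_w\breve h^\dagger\ge0$. So if $(X,Y)$ is feasible for $hg$, then $(X\breve h,Y)$ is feasible for $g$ with the same cost. Hence $V(g)\le V(hg)$.

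Write $g=\Theta g_o$ with $g_o$ and $1/g_o$ stable. Apply this inequality to the channel $\sqrt{\eta_+}\,\Theta$ with $h=g_o/\sqrt{\eta_+}$, and to $g$ with $h=\sqrt{\eta_-}/g_o$. Theorem 1 then gives the two bounds.

Along pure inputs, with $\eta=\eta_-$, we have $\beta\to\alpha+\eta$. Thus $\nu_0$ stays bounded, and $V(g)\le1+2\nu_0/\eta$ by Theorem 2. The value of $V_p(g)$ follows from Proposition 1. ∎

## V. Conclusions

The paper has compared causal active and passive equalizers for a squeezed white signal sent through a scalar passive channel which is not minimum phase. Passive filters achieve nothing for such channels. When the loss is uniform, the best active error is determined by one number, the largest fraction of the input squeezing stored in a channel mode, together with the loss and the field intensities. It coincides with the error for one detuned cavity, and an explicit formula gives the advantage over passive filters to within a factor smaller than 2.

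We have not found a closed form for $v(\vartheta,\eta)$ itself, and for frequency-dependent loss we have only the bounds of Corollary 2. The averaging argument of Lemma 3 also relies on the commutativity of scalar transfer functions. Whether a single angle determines the optimal error for vector signals remains open.

## References

[1] V. Ugrinovskii and M. R. James. Active versus passive coherent equalization of passive linear quantum systems. arXiv:1910.06462, 2019.

[2] V. Ugrinovskii and M. R. James. Wiener filtering for passive linear quantum systems. In *American Control Conference*, 2019. arXiv:1901.09494.

[3] V. Ugrinovskii and M. R. James. Coherent equalization of linear quantum systems. arXiv:2211.06003, 2022.

[4] V. Ugrinovskii and M. R. James. Design of coherent passive quantum equalizers using robust control theory. arXiv:2308.15805, 2023.

[5] V. Ugrinovskii and S. Xiao. A two-disk approach to the synthesis of coherent passive equalizers for linear quantum systems. arXiv:2502.01332, 2025.

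[6] B. Hassibi, A. T. Erdogan, and T. Kailath. MIMO linear equalization with an $H^\infty$ criterion. *IEEE Transactions on Signal Processing*, 54:499–511, 2006.

[7] B. Picinbono and P. Chevalier. Widely linear estimation with complex data. *IEEE Transactions on Signal Processing*, 43:2030–2033, 1995.

[8] W. H. Gerstacker, R. Schober, and A. Lampe. Receivers with widely linear processing for frequency-selective channels. *IEEE Transactions on Communications*, 51:1512–1523, 2003.

[9] A. S. Holevo and R. F. Werner. Evaluating capacities of bosonic Gaussian channels. *Physical Review A*, 63:032312, 2001.

[10] D. C. Youla. On the factorization of rational matrices. *IRE Transactions on Information Theory*, 7:172–189, 1961.

[11] D. Sarason. Generalized interpolation in $H^\infty$. *Transactions of the American Mathematical Society*, 127:179–203, 1967.

[12] J. A. Cima, A. L. Matheson, and W. T. Ross. *The Cauchy Transform*. American Mathematical Society, 2006.
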